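# Random subspaces improve the regularized Newton method: $O(\varepsilon^{-3/2})$ complexity and second-order stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized subspace regularized Newton method (RS-RNM) of Fuji, Poirion and Takeda is known to retain the $O(\varepsilon^{-2})$ complexity of its full-space counterpart. We prove that the same algorithm has two guarantees that the full-space method lacks. First, if the subspace dimension $s$ is at least the effective dimension $r$ of the objective, it reaches $\|\nabla f\|\le\varepsilon$ in $O(\varepsilon^{-3/2})$ expected iterations, although it never takes a negative curvature step. The full-space method needs $\Omega(\varepsilon^{-2})$ iterations already for $r=2$, and the condition $s\ge r$ is necessary. Second, for every $s\ge1$ and with no rank assumption, the probability that the entire run contains an iterate with $\|\nabla f\|\le\varepsilon$ and a Hessian eigenvalue below $-\zeta$ is at most $\mathrm{poly}(n,1/\zeta)\,\varepsilon^c$, where $c>0$ is absolute. Hence the gradient stopping test certifies second-order stationarity after polynomially many iterations, even when the sketched Hessians reveal no negative curvature.

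## 1 Introduction

Random subspace methods reduce the cost of a Newton iteration by replacing a large linear system with a small one. Their analysis usually asks how much of the full-space theory survives this reduction. For the problem

$$\min_{x\in\mathbb R^n} f(x),$$

with $f$ smooth and non-convex, we show that the reduction can also produce guarantees that are false in the full space.

Write $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$. The regularized Newton method (RNM) of Ueda and Yamashita [22] shifts $H_k$ by a multiple of the identity to make it positive definite, solves one linear system, and backtracks. Fuji, Poirion and Takeda [10] combined it with the subspace Newton method of [11]. Their method, RS-RNM, draws a Gaussian matrix $P_k\in\mathbb R^{s\times n}$ and sets

$$x_{k+1}=x_k-t_kP_k^\top\big(P_kH_kP_k^\top+\eta_kI_s\big)^{-1}P_kg_k .$$

They prove an $O(\varepsilon^{-2})$ bound for reaching $\|g_k\|\le\varepsilon$, and study local rates under the hypothesis that the iterates converge to a local minimizer.

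This leaves two questions. The first is whether such a simple method must be slower than cubic regularization. It is suggested in [10] that the gap between the two full-space methods persists in subspaces. The second is whether the method finds minimizers at all. If $H=I_n-2vv^\top$ with $\|v\|=1$ and $s\ll n$, then $PHP^\top$ is positive definite except with probability exponentially small in $n$. Such a saddle point looks like a minimizer in nearly every sampled subspace.

We answer both questions for the unmodified algorithm.

**Complexity.** If $f$ has effective dimension $r\le s$, RS-RNM needs $O(\varepsilon^{-3/2})$ expected iterations (Theorem 4.5). For $s=n$ this covers every function that is bounded below and has a Lipschitz Hessian. In contrast, RNM needs $\Omega(\varepsilon^{-2})$ iterations for $r=2$ (Proposition 4.6). For every $s<r$, the bound $O(\varepsilon^{-3/2})$ fails for RS-RNM (Proposition 4.7).

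**Second-order stationarity.** For every $s\ge1$, every non-critical starting point, and Hessians of any rank,

$$\mathbb P\big[\exists k\ge0:\ \|g_k\|\le\varepsilon,\ \lambda_{\min}(H_k)\le-\zeta\big]\le N^C\varepsilon^c \tag{1.1}$$

(Theorem 5.8). Here $C$ and $c$ are absolute constants, and $N$ bounds $n$, $1/\zeta$ and the problem parameters. Saddle points may have singular Hessians and need not be isolated. The bound is uniform in time: with high probability, the iterates never come very close to a saddle point. So the *first* iterate with a sufficiently small gradient is already approximately second-order stationary.

Both results use the randomness of the subspace as a resource. This noise vanishes with the gradient, and it passes through the inverse of a possibly ill-conditioned random matrix, so arguments designed for additive perturbations do not apply directly. We do not optimize the polynomial factors, whose degrees are large.

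Section 2 discusses earlier work and collects facts on Gaussian matrices. Section 3 recalls the method. Section 4 treats iteration complexity, Section 5 proves (1.1), and Section 6 concludes.

## 2 Preliminaries

**Notation.** Throughout, $1\le s\le n$, and $P\in\mathbb R^{s\times n}$ has independent $\mathrm N(0,1/s)$ entries. We write $\|\cdot\|$ for Euclidean and operator norms. Distances between $s\times n$ matrices are measured in the Frobenius norm $\|\cdot\|_F$. For symmetric $H$, let $H_-=(|H|-H)/2$. The map $H\mapsto H_-$ is $1$-Lipschitz in the Frobenius norm. The letters $C$ and $c$ denote large and small positive absolute constants that may change between occurrences. When $R\ge2$, numerical factors are absorbed into $R^C$.

### 2.1 Related optimization algorithms

Cubic regularization attains $O(\varepsilon^{-3/2})$ [17], while Newton's method can need nearly $\varepsilon^{-2}$ iterations [2]. Regularization by $\|g_k\|^{1/2}$ recovers the rate of cubic regularization for convex functions [16]. Non-convex versions with a comparable rate use negative curvature steps [12] or perturbations [19].

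For random subspaces, Shao [21] and Cartis, Shao and Tansley [4] obtain $O(\varepsilon^{-3/2})$ with cubic subproblems when the sketch embeds the gradient and the range of the Hessian. Higuchi, Poirion and Takeda [13] obtain this exponent with an eigenvector subproblem, under a condition linking $s/n$ to $\varepsilon$ or under low effective dimension. Zhao, Lucchi and Doikov [24] interpolate between the exponents $2$ and $3/2$ as the number of sampled coordinates grows. The full-space second-order guarantees in [3, 4, 13, 21] transfer curvature from the sketched Hessian to the full one. They therefore need rank restrictions or large subspaces. Theorem 5.8 needs neither.

Randomly initialized gradient descent avoids strict saddles [15] but can take exponential time to do so [9]. Polynomial bounds are known with injected noise [14, 18, 20], or with stochastic gradients whose second moment along negative curvature directions is bounded away from zero [7]. A randomized trust-region approach is given in [8].

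Closest in method to Section 5 are Chen, Li and Lu [5] and Chen, Li and Li [6]. They show that randomized coordinate descent has a positive Lyapunov exponent at a strict saddle, and deduce almost sure avoidance of non-degenerate saddles without a complexity bound. Our Lemma 5.4 is a quantitative statement of this kind. It uses a monotone indefinite quadratic form, as in Wojtkowski [23], and a determinant argument familiar from online learning [1].

### 2.2 Properties of Gaussian matrices

For a subspace $\mathcal V$, let $\sigma_{\mathcal V}(P)=\min\{\|Pv\|:v\in\mathcal V,\ \|v\|=1\}$. Recall that $\mathbb E\|P\|_F^2=n$ and $\mathbb E\|P\|_F^{12}\le Cn^6$.

**Lemma 2.1.** *If $\dim\mathcal V\le s$, then $\mathbb P[\sigma_{\mathcal V}(P)\le t]\le n^2t$. In particular, for $R\ge1$, we have $\|P\|_F\le R$ and $\sigma_{\mathcal V}(P)\ge1/R$ with probability at least $1-2n^2/R$.*

*Proof.* Consider the images under $P$ of an orthonormal basis of $\mathcal V$. If $\sigma_{\mathcal V}(P)\le t$, one of them is within $t\sqrt s$ of the span of the others. For each image this has probability at most $ts$, and there are at most $s$ images. The second claim follows from Markov's inequality. ∎

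The next lemma shows that the smallest sketched eigenvalue is rarely close to zero when the Hessian has a negative eigenvalue.

**Lemma 2.2.** *If the symmetric matrix $H$ has an eigenvalue $-\lambda<0$, then*
$$\mathbb P\big[|\lambda_{\min}(PHP^\top)|\le t\lambda\big]\le3\sqrt s\,t^{1/3}.$$

*Proof.* We may assume $\lambda=1$ and $t\le1/8$. Let $v$ be a corresponding unit eigenvector and $p=Pv$. Then $PHP^\top=A'-pp^\top$, where $A'$ is independent of $p$. Condition on $A'$.

If $\lambda_{\min}(A')\le t^{2/3}$, with unit eigenvector $\xi$, the event forces $(p^\top\xi)^2\le2t^{2/3}$. This has probability at most $2\sqrt s\,t^{1/3}$.

Otherwise the event forces $p^\top(A'+tI)^{-1}p\le1\le p^\top(A'-tI)^{-1}p$, so $Y=p^\top A'^{-1}p$ lies in $[1-t^{1/3},1+t^{1/3}]$. Given $p/\|p\|$, the variable $\log Y$ is a translate of $\log\chi_s^2$, whose density is at most $\sqrt s$. It must fall in an interval of length at most $3t^{1/3}$. ∎

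The last lemma turns a lower bound on a directional derivative into a probability bound.

**Lemma 2.3.** *Let $\mathcal E\subset\mathbb R^{s\times n}$ be Borel, $\delta>0$ and $0<\varrho\le1$. Suppose that each $P_*\in\mathcal E$ has a direction $Z$ such that every line parallel to $Z$ meets $\mathcal E\cap\{\|P-P_*\|_F\le\varrho\}$ in a set of diameter at most $\delta$. Then $\mathbb P[P\in\mathcal E]\le3\sqrt{n\delta/\varrho}$.*

*Proof.* We may assume $\delta\le1$. Put $\theta=\sqrt{\delta\varrho}$ and write $P=\sqrt{1-\theta^2}P'+\theta P''$, with $P',P''$ independent copies of $P$. We have $\theta\|P''\|_F\le\varrho/2$ except with probability $2\theta\sqrt n/\varrho$.

Fix $P'$. The ball of radius $\varrho/2$ about $\sqrt{1-\theta^2}P'$ either misses $\mathcal E$ or lies in the ball of radius $\varrho$ about some $P_*\in\mathcal E$. In the second case, the component of $\theta P''$ along $Z$ is independent of the other components and has density at most $\sqrt s/\theta$. So $P$ lies in both this ball and $\mathcal E$ with conditional probability at most $\delta\sqrt s/\theta$. Adding the two bounds gives the claim. ∎

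## 3 The randomized subspace regularized Newton method

We consider Algorithm 1 of [10] with regularization exponent $\gamma=1/2$, the value used in all the experiments there.

**Algorithm (RS-RNM).** Choose $x_0\in\mathbb R^n$, $c_1>1$, $c_2>0$, $\alpha\in(0,1/2]$ and $\beta\in(0,1)$. At an iterate $x$ with gradient $g\ne0$ and Hessian $H$:

1. Draw a fresh matrix $P$. Set $A=PHP^\top$ and $\Lambda=\max\{0,-\lambda_{\min}(A)\}$.
2. Set $\nu=c_2\|g\|^{1/2}$, $\eta=c_1\Lambda+\nu$ and $M=A+\eta I_s$.
3. Compute $u=-M^{-1}Pg$ and $d=P^\top u$.
4. Take the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $f(x)-f(x+td)\ge-\alpha t\,g^\top d$, and move to $x^+=x+td$.

If $g=0$, we set $x^+=x$. A subscript $k$ refers to iteration $k$, and a superscript $+$ to the next iterate. We also write

$$B=P^\top M^{-1}P,\qquad \hat g=g+Hd,\qquad D=f(x)-f(x^+),\qquad \lambda=\lambda(x)=\max\{0,-\lambda_{\min}(H)\}.$$

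The definitions give

$$d=-Bg,\qquad P\hat g=-\eta u,\qquad M\succeq\max\{\nu,(1-1/c_1)\eta\}\,I_s. \tag{3.1}$$

The following assumption is in force throughout.

**Assumption 3.1.** *The function $f$ is $C^2$ and bounded below, and $\nabla^2f$ is $L_H$-Lipschitz.*

Put $\Delta=f(x_0)-\inf f$, $\Omega=\{x:f(x)\le f(x_0)\}$, $T_\varepsilon=\min\{k:\|g_k\|\le\varepsilon\}$, and

$$N_0=\max\Big\{2,\ n,\ L_H,\ c_1,\ \tfrac1{c_1-1},\ c_2,\ \tfrac1{c_2},\ \tfrac1\alpha,\ \tfrac1\beta,\ \tfrac1{1-\beta}\Big\}.$$

All iterates lie in $\Omega$.

**Lemma 3.2.** *Let $g\ne0$ and $R\ge\max\{N_0,\|P\|\}$. Then:*

*(i) $\|d\|\le\|P\|^2\|g\|^{1/2}/c_2$;*

*(ii) if $t<1$, then $\|u\|\ge R^{-4}\eta$;*

*(iii) $t\ge R^{-8}$, $D\ge R^{-C}u^\top Mu$ and $D\ge R^{-C}\eta\|u\|^2$.*

*Proof.* By (3.1), $\|u\|\le\|P\|\|g\|/\nu$. This gives (i), and also $\|u\|/\eta\le\|P\|/c_2^2$. Since $-g^\top d=u^\top Mu$, Taylor's theorem gives, for $0<\tau\le1$,

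$$f(x)-f(x+\tau d)+\alpha\tau g^\top d\ge\tau\Big(1-\alpha-\frac\tau2\Big)u^\top Mu+\frac{\tau^2}2\Big(\eta\|u\|^2-\frac{L_H}3\tau\|d\|^3\Big).$$

So $\tau$ is accepted whenever $\tau L_H\|P\|^3\|u\|\le3\eta$. If $t<1$, this inequality fails for $\tau=t/\beta$, which proves (ii) and the bound on $t$. Finally, $D\ge\alpha t\,u^\top Mu$, and (3.1) applies. ∎

## 4 Global iteration complexity

In Section 4.1 we prove the $O(\varepsilon^{-3/2})$ bound. In Section 4.2 we show that it fails both for the full-space method and for smaller subspaces.

### 4.1 The case of a sufficiently large subspace

**Assumption 4.1.** *For every $x\in\Omega$, the space $\mathcal V=\mathbb Rg+\mathrm{Range}(H)$ has dimension at most $s$.*

This holds if $f$ has effective dimension $r\le s$, meaning that $f(x)=f(\Pi x)$ for an orthogonal projection $\Pi$ of rank $r$. It also holds if all Hessians have rank less than $s$, and it always holds if $s=n$.

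Fix $x\in\Omega$ with $g\ne0$, and define

$$\omega=\lambda+\|g\|^{1/2},\qquad h=\omega(|H|+\omega I)^{-1}g,\qquad \kappa=\max\{N_0,\ \|P\|,\ 1/\sigma_{\mathcal V}(P)\}.$$

The vector $h$ is the gradient with its high-curvature components damped, and $\|h\|\le\|g\|\le\omega^2$. By Lemma 2.1, $\mathbb P[\kappa>R]\le2n^2/R$ for $R\ge N_0$. We first show that $\|h\|$ governs one iteration.

**Lemma 4.2.** *Under Assumption 4.1, the numbers $\|h\|$, $\|\hat g\|$ and $\omega\|u\|$ are within a factor $\kappa^C$ of each other. If $t<1$, then $\|h\|\ge\kappa^{-C}\omega^2$. Moreover,*
$$D\ge\kappa^{-C}\|h\|^2/\omega,\qquad \|g^+\|\le\kappa^C\|h\|.$$

*Proof.* For each $v\in\mathcal V$ there is $z\in\mathbb R^s$ with $\|z\|\le\kappa\|v\|$ and $P^\top z-v\in\mathcal V^\perp\subset\ker H$. Call $z$ a lift of $v$. If $\lambda>0$, lifting a unit eigenvector for $-\lambda$ gives $\Lambda\ge\lambda/\kappa^2$. Also $\Lambda\le\kappa^2\lambda$. Hence $\eta$ and $\omega$ are within a factor $\kappa^C$. Since $\hat g\in\mathcal V$ and $P\hat g=-\eta u$, so are $\|\hat g\|$ and $\omega\|u\|$.

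From $g=\hat g-Hd$ we get $\|h\|\le\|\hat g\|+\omega\|d\|\le\kappa^C\omega\|u\|$. Conversely, $g=h+Hh'/\omega$ with $h'=\mathrm{sign}(H)h\in\mathcal V$. If $z$ is a lift of $h'$, then

$$u=-M^{-1}Ph-M^{-1}Az/\omega .$$

By (3.1), $\omega\|M^{-1}\|\le\kappa^C$ and $\|M^{-1}A\|\le1+\eta\|M^{-1}\|\le\kappa^C$. Thus $\omega\|u\|\le\kappa^C\|h\|$.

The claims about $t<1$ and $D$ now follow from Lemma 3.2. Finally,

$$\|g^+\|\le(1-t)\|g\|+\|\hat g\|+\tfrac{L_H}2\|d\|^2 .$$

Here $\|d\|^2\le\kappa^C\|h\|^2/\omega^2\le\kappa^C\|h\|$, and $t<1$ implies $\|g\|\le\omega^2\le\kappa^C\|h\|$. ∎

When $\lambda\gg\|g\|^{1/2}$, the decrease $\|h\|^2/\omega$ is too small for the desired rate. This is what slows RNM down. The sketched step, however, has a component along the negative curvature even if the gradient has none.

**Lemma 4.3.** *Let $\lambda>0$ and let $v$ be a unit eigenvector of $H$ for $-\lambda$. Then*
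$$\mathbb P\big[|v^\top d|\ge\|u\|/(16s^2)\big]\ge1/8.$$

*Proof.* Put $p=Pv$, $g_v=v^\top g$ and $d_v=v^\top d=p^\top u$. Write $A=A'-\lambda pp^\top$ and $Pg=b+g_vp$, where $(A',b)$ is independent of $p$. Condition on $(A',b)$ and use an eigenbasis of $A'$. Set

$$M'=A'+\eta I,\qquad z=M'^{-1}b,\qquad a=p^\top M'^{-1}p.$$

Since $M=M'-\lambda pp^\top\succ0$, we have $0\le\lambda a<1$. The equation $Mu=-Pg$ gives

$$u=-z-(g_v-\lambda d_v)M'^{-1}p,\qquad(1-\lambda a)d_v=-(p^\top z+ag_v). \tag{4.1}$$

Changing signs of coordinates of $p$ conjugates $A$ by an orthogonal matrix. It therefore leaves $\eta$, $M'$, $z$ and $a$ unchanged. Given the numbers $|p_l|$, the signs are independent and uniform. With probability at least $1/4$, the largest term of $\sum_lp_lz_l$ and the sum of the other terms both agree in sign with $g_v$, zeros being allowed. In that case

$$|d_v|\ge\max_l|p_lz_l|+a|g_v|.$$

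Let $K=8s^{3/2}$. With probability at least $7/8$, all $|p_l|\ge1/K$. Then $\|z\|\le\sqrt sK\max_l|p_lz_l|$. Since $M'$ is diagonal and positive, also $\|M'^{-1}p\|\le Ka$. When both events hold, (4.1) gives $\|u\|\le2\sqrt sK|d_v|$. ∎

We record this progress in a potential. Let $y=y(x)=H_-g/\lambda$, with $y=0$ if $\lambda=0$. Then $\|y\|\le2\|h\|$.

If $g_-$ is the projection of $g$ onto the negative eigenspace of $H$, then $\|y\|\le\|g_-\|$. A step of length $(\|g_-\|/L_H)^{1/2}$ along $-g_-$ lowers $f$ by at least $\frac56\|g_-\|^{3/2}/\sqrt{L_H}$. Hence

$$\|y\|^{3/2}\le2\sqrt{L_H}\,(f(x)-\inf f). \tag{4.2}$$

The exponent $3/2$ matches the desired rate. It also makes $\|y\|^{3/2}$ strictly convex in $y$, so that noise increases it on average.

**Proposition 4.4.** *Under Assumption 4.1, there are $\delta,\theta\in[N_0^{-C},1]$ and $Q\in[2\sqrt{L_H},N_0^C]$ such that*
$$\Psi(x)=\max\{0,\ \|y\|^{3/2}-\delta\|g\|^{3/2}\}$$
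*satisfies, at every $x\in\Omega$ with $g\ne0$,*
$$\mathbb E[\Psi(x^+)+QD]\ge\Psi(x)+\theta\|h\|^2/\|g\|^{1/2}.$$

*Proof.* **Case 1: $\|g\|\le\lambda^2$.** Here $\lambda\le\omega\le2\lambda$. Let $\hat y=H_-\hat g/\lambda$, so that $\hat y-y=H_-^2Bg/\lambda$. The Hessian of $\|\cdot\|^{3/2}$ is at least $\frac34\|\cdot\|^{-1/2}I$. Therefore

$$\|\hat y\|^{3/2}\ge\|y\|^{3/2}+\frac{3\,y^\top(\hat y-y)}{2\|y\|^{1/2}}+\frac{3\,\|\hat y-y\|^2}{8(\|y\|+\|\hat y-y\|)^{1/2}}, \tag{4.3}$$

where $0/0$ is read as $0$.

Let $\mathcal G=\{\kappa\le R\}$ with $R\ge32N_0^2$. Choose an orthonormal eigenbasis of $H$ that contains a basis of $\mathcal V$. If $S$ is a diagonal sign matrix in this basis, the map $P\mapsto PS$ preserves the law of $P$, the matrix $A$ and the event $\mathcal G$. It sends $B$ to $SBS$. So $\mathbb E[B\mathbf 1_{\mathcal G}]$ is diagonal and nonnegative, and

$$\mathbb E[y^\top(\hat y-y)\mathbf 1_{\mathcal G}]=\lambda^{-2}g^\top H_-^3\,\mathbb E[B\mathbf 1_{\mathcal G}]\,g\ge0 .$$

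With probability at least $1/16$, the event of Lemma 4.3 holds and $\kappa\le32N_0^2$. Lemma 4.2 then gives $\|\hat y-y\|\ge\lambda|v^\top d|\ge N_0^{-C}\|h\|$. The last term of (4.3) increases with $\|\hat y-y\|$, and $\|y\|\le2\|h\|$. Consequently

$$\mathbb E[\|\hat y\|^{3/2}\mathbf 1_{\mathcal G}]\ge(1-2n^2/R)\|y\|^{3/2}+3\theta\|h\|^{3/2},$$

with $\theta=N_0^{-C}$ independent of $R$. Fix $R=N_0^C$ large enough that

$$\mathbb E[\|\hat y\|^{3/2}\mathbf 1_{\mathcal G}]\ge\|y\|^{3/2}+2\theta\|h\|^{3/2}. \tag{4.4}$$

We next claim that, on $\mathcal G$,

$$\|y^+\|^{3/2}\ge\|\hat y\|^{3/2}-R^CD. \tag{4.5}$$

If $t<1$, Lemma 4.2 gives $D\ge R^{-C}\|h\|^{3/2}$ and $\|\hat y\|\le R^C\|h\|$, which proves the claim. If $t=1$, then $\|H_-^+-H_-\|\le\sqrt nL_H\|d\|$. Since $\lambda=\|H_-\|$, the normalized matrices defining $y$ and $y^+$ differ by at most $2\sqrt nL_H\|d\|/\lambda$. Thus

$$\|y^+-\hat y\|\le\tfrac{L_H}2\|d\|^2+2\sqrt nL_H\|d\|\|\hat g\|/\lambda\le R^C\|h\|^2/\omega^2 .$$

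By convexity, $\|\hat y\|^{3/2}-\|y^+\|^{3/2}\le\frac32\|\hat y\|^{1/2}\|y^+-\hat y\|$. As $\|\hat y\|^{1/2}\le R^C\omega$, Lemma 4.2 gives (4.5).

Finally, fix $\delta=N_0^{-C}$ so that $\delta\|g^+\|^{3/2}\le\theta\|h\|^{3/2}$ on $\mathcal G$. Both $\Psi$ and $D$ are nonnegative off $\mathcal G$. For $Q=N_0^C$ large enough, (4.4) and (4.5) yield

$$\mathbb E[\Psi(x^+)+QD]\ge\|y\|^{3/2}+\theta\|h\|^{3/2}.$$

This suffices because $\|h\|\le\|g\|$.

**Case 2: $\|g\|>\lambda^2$.** Now $\omega\le2\|g\|^{1/2}$, so Lemma 4.2 gives $\mathbb ED\ge N_0^{-C}\|h\|^2/\|g\|^{1/2}$. If $\Psi(x)>0$, then $\|g\|\le2\delta^{-2/3}\|h\|$, and so

$$\Psi(x)\le(2\|h\|)^{3/2}\le N_0^C\|h\|^2/\|g\|^{1/2}.$$

The claim follows after enlarging $Q$. ∎

**Theorem 4.5.** *Under Assumptions 3.1 and 4.1, for every $x_0$ and every $0<\varepsilon<\|g_0\|$,*
$$\mathbb E\,T_\varepsilon\le N_0^C\,\Delta\,\varepsilon^{-3/2}+2\log(\|g_0\|/\varepsilon)+2 .$$

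*Proof.* By (4.2), the function $Q(f-\inf f)-\Psi$ is nonnegative. Summing Proposition 4.4 gives

$$\mathbb E\sum_{k:\,g_k\ne0}\|h_k\|^2/\|g_k\|^{1/2}\le Q\Delta/\theta\le N_0^C\Delta. \tag{4.6}$$

Put $\rho_k=\|h_k\|/\|g_k\|$ and $\ell_k=\max\{0,1+\log(\|g_k\|/\varepsilon)\}$. By Lemma 4.2, $\|g_{k+1}\|\le\kappa_k^{C_1}\rho_k\|g_k\|$ for an absolute $C_1\ge1$. Let $a=1/(2C_1)$. For $k<T_\varepsilon$ we have $\ell_k>1$, so

$$\ell_{k+1}-\ell_k\le\max\{-1,\log(\kappa_k^{C_1}\rho_k)\}\le-1+C\kappa_k^{1/2}\rho_k^a .$$

The tail bound for $\kappa_k$ gives $\mathbb E[\kappa_k^{1/2}\mid x_k]\le N_0^C$. By Young's inequality and $\|g_k\|>\varepsilon$,

$$\mathbb E[\ell_{k+1}-\ell_k\mid x_k]\le-\tfrac12+N_0^C\rho_k^2\le-\tfrac12+N_0^C\varepsilon^{-3/2}\|h_k\|^2/\|g_k\|^{1/2}.$$

Sum over $k<\min\{T_\varepsilon,m\}$, use $\ell_k\ge0$ and (4.6), and let $m\to\infty$. ∎

No bound on $\|\nabla^2f\|$ is needed, and the parameters of the algorithm need not depend on $L_H$ or $\varepsilon$.

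### 4.2 Impossibility in the full space and in smaller subspaces

RNM is the iteration $x^+=x-t\,(H+c_1\lambda I+c_2\|g\|^\gamma I)^{-1}g$, with $\gamma\ge0$ and $t\in(0,1]$ chosen by Armijo's rule. Below, $\xi$ denotes the first coordinate of $x$.

**Proposition 4.6.** *For $n\ge2$ and $0<\varepsilon\le1/2$, there is a function of effective dimension $2$, with $\|\nabla^2f\|\le1$, $L_H=1$ and $\Delta=3$, on which RNM has $T_\varepsilon\ge\pi/(12\varepsilon^2)$. Moreover, every iterate satisfies $\lambda_{\min}(H_k)=-1$.*

*Proof.* Take $f(x)=-\sin(2\varepsilon\xi)+\cos\xi'$, where $\xi'$ is the second coordinate, and start at $0$. The Hessian is diagonal, so $\xi'$ remains zero and $\lambda=1$ throughout. While $0\le\xi<\pi/(6\varepsilon)$, we have $\|g\|>\varepsilon$, and a step increases $\xi$ by at most $2\varepsilon$. ∎

On these functions, RS-RNM with $s=2$ needs only $O(\varepsilon^{-3/2})$ expected iterations. The next result shows that the threshold $s\ge r$ is exact.

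**Proposition 4.7.** *Let $s<r\le n$ and $0<\varepsilon\le1$. There is a convex function of effective dimension $r$, with $\|\nabla^2f\|$, $L_H$ and $\Delta$ at most $C$, on which RS-RNM satisfies*
$$\mathbb E\,T_\varepsilon\ge\frac{\sqrt{c_2}}{2\pi n^2}\,\varepsilon^{-7/4}.$$
*If $r\ge s+3$, then also $\mathbb E\,T_\varepsilon\ge\frac{r-s-2}{4s}\,\varepsilon^{-2}$.*

*Proof.* Fix a smooth convex $\psi$ with $\psi(\tau)=-2\tau$ for $\tau\le1$ and $\psi$ constant for $\tau\ge2$. Let $z$ collect coordinates $2,\dots,r$ of $x$. Take $f(x)=\psi(\varepsilon\xi)+\frac12\|z\|^2$ and $x_0=0$. Let $T$ be the first $k$ with $\xi_k>1/\varepsilon$. Then $T\le T_\varepsilon$, and we may assume $\mathbb ET<\infty$.

Let $p_k$ be the first column of $P_k$ and $Y_k$ the next $r-1$ columns. Put $W_k=Y_kY_k^\top+c_2\sqrt\varepsilon I$ and $\tilde u_k=t_ku_k$. For $k<T$ we have $M_k\succeq W_k$, so $-g_k^\top P_k^\top\tilde u_k\ge\tilde u_k^\top W_k\tilde u_k$. Since $z_{k+1}=z_k+Y_k^\top\tilde u_k$, this implies

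$$4\varepsilon(\xi_{k+1}-\xi_k)\ge\tilde u_k^\top W_k\tilde u_k+\|z_{k+1}\|^2-\|z_k\|^2 .$$

Hence $\sum_{k<T}\tilde u_k^\top W_k\tilde u_k\le4\varepsilon\xi_T$. Applying the Cauchy–Schwarz inequality to $\xi_T=\sum_{k<T}p_k^\top\tilde u_k$ gives

$$\sum_{k<T}p_k^\top W_k^{-1}p_k\ge\frac{\xi_T}{4\varepsilon}\ge\frac1{4\varepsilon^2}.$$

By Wald's identity, $\mathbb ET\cdot\mathbb E[p_0^\top W_0^{-1}p_0]\ge1/(4\varepsilon^2)$. Lemma 2.1, applied to $s$ columns of $Y_0$, gives

$$\mathbb E[p_0^\top W_0^{-1}p_0]\le n^2\int_0^\infty\frac{d\tau}{\tau^2+c_2\sqrt\varepsilon}=\frac{\pi n^2}{2\sqrt{c_2}\,\varepsilon^{1/4}}.$$

If $r\ge s+3$, the inverse Wishart formula $\mathbb E(Y_0Y_0^\top)^{-1}=\frac{s}{r-s-2}I$ bounds the same expectation by $s/(r-s-2)$. ∎

In particular, the exponent $2$ proved in [10] for general functions is sharp when $s\le n-3$.

## 5 Convergence to second-order stationary points

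We now drop Assumption 4.1 and allow any $s\ge1$. We first bound the chance that one step lands very near a saddle point. We then show that a small gradient grows in the presence of negative curvature. Finally, we combine these facts over the whole run.

**Assumption 5.1.** *We have $g_0\ne0$, and $\|\nabla^2f(x)\|\le L$ for all $x$.*

Global bounds are assumed only for convenience. Suppose that $\Omega$ is bounded, as in [10], and that $\nabla^2f$ is locally Lipschitz. Then we may replace $f$ by $\chi f+(1-\chi)(f(x_0)+1)$, where $\chi$ is a smooth compactly supported cutoff equal to $1$ near $\Omega$. The iterates do not change, because the line search rejects all points outside $\Omega$.

Assumption 5.1 holds throughout this section. Fix $\zeta\in(0,1]$ and put

$$N=\max\{N_0,\ L,\ \Delta,\ 1/\zeta,\ 1/\|g_0\|\},\qquad\mathcal S=\{x\in\Omega:\lambda(x)\ge\zeta/4\}.$$

On $\Omega$ we have $\|g\|\le\sqrt{2L\Delta}\le2N$.

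### 5.1 Estimates for one step

The first lemma is the global convergence estimate of [10], in expectation.

**Lemma 5.2.** *We have $\mathbb E\sum_{k\ge0}\|g_k\|^2\le N^C$.*

*Proof.* By Lemma 2.1, with probability at least $1/2$ we have $\|P\|\le4N^2$ and $\|Pg\|\ge\|g\|/(4N^2)$. Lemma 3.2 then gives $D\ge N^{-C}\|Pg\|^2/\|M\|\ge N^{-C}\|g\|^2$. The total decrease is at most $\Delta$. ∎

**Lemma 5.3.** *For $x\in\Omega$ with $g\ne0$ and every $\delta>0$,*
$$\mathbb P\big[x^+\in\mathcal S,\ \|g^+\|\le\delta\big]\le(N+1/\|g\|)^C\delta^c .$$

*Proof.* Let $R\ge N+1/\|g\|$. Except with probability $2n^2/R$, we have $\|P\|_F\le R$ and $\|Pg\|\ge\|g\|/R$. For such $P$, we have $\|u\|\ge R^{-C}$, and the step size $t\ge R^{-8}$ takes at most $R^C$ values. Fix one value $t$. Let $\mathcal E$ be the set of such $P$ for which $x+td$ lies in $\mathcal S$ and has gradient norm at most $\delta$.

Take $P_*\in\mathcal E$. Let $v$ be a unit eigenvector of the Hessian at the corresponding point $x+td$, with eigenvalue $-\lambda_*\le-\zeta/4$. Treat $\eta$ as a free variable and set

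$$d(P,\eta)=-P^\top(PHP^\top+\eta I)^{-1}Pg,\qquad F(P,\eta)=-v^\top\nabla f(x+t\,d(P,\eta)).$$

Since $\nu\ge R^{-2}$, the gradient of $F$ is bounded by $R^C$ and is $R^C$-Lipschitz within distance $R^{-C}$ of $(P_*,\eta(P_*))$. The function $\eta(P)$ has a Lipschitz constant $K_1\le R^C$ on $\{\|P\|_F\le2R\}$.

*Step 1: variation with $\eta$ fixed.* Differentiate $\eta d+P^\top P(g+Hd)=0$ at $P_*$ in the direction $ub^\top$, where $b\in\mathbb R^n$. Using (3.1), we obtain

$$(\eta I+P_*^\top P_*H)\,\dot d=\eta\|u\|^2(I+\Pi)b,\qquad\Pi=-\frac{d\hat g^\top}{\eta\|u\|^2}.$$

The matrix on the left is invertible because $\eta>0$ and $M$ is invertible. Since $\hat g^\top d=-\eta\|u\|^2$, we have $\Pi^2=\Pi$ and $(I+\Pi)^{-1}=I-\Pi/2$. We can therefore solve for $b$ so that $\dot d=v$. This gives a direction $Z_1$ with $\|Z_1\|_F\le R^C$ and $\partial_PF[Z_1]=t\lambda_*\ge R^{-C}$ at $P_*$.

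*Step 2: variation of $\eta$.* The function $\eta(P)$ is not smooth, but its radial behavior is explicit. For $a>0$,

$$\eta(aP)=a^2(\eta(P)-\nu)+\nu,\qquad F(aP,a^2\eta)=F(P,\eta).$$

Choose $K\in\mathbb R$ with $2\nu|K|=K_1(\|Z_1\|_F+1)$ and $K\,\partial_\eta F\le0$ at $P_*$. Put $Z=Z_1+KP_*$.

At a point $P$ within a sufficiently small distance $\varrho=R^{-C}$ of $P_*$, write $Z=KP+Z'$, where $\|Z'-Z_1\|_F\le|K|\varrho\le1$. By the two identities above, the derivative of $F(P,\eta(P))$ along a line parallel to $Z$ equals, almost everywhere,

$$\partial_PF[Z']+(\vartheta-2K\nu)\,\partial_\eta F\qquad\text{for some }|\vartheta|\le K_1\|Z'\|_F\le2\nu|K| .$$

The factor $\vartheta-2K\nu$ is zero or has the sign of $-K$, and its modulus is at most $R^C$. So the derivative is at least $t\lambda_*-R^C\varrho$. After shrinking $\varrho$, it is at least $t\lambda_*/2$.

*Step 3: conclusion.* On $\mathcal E$ we have $|F|\le\delta$. Lemma 2.3 thus gives $\mathbb P[\mathcal E]\le R^C\sqrt\delta$. The probability in the statement is at most $2n^2/R+R^C\sqrt\delta$. Take $R=\delta^{-c}$. If this is smaller than $N+1/\|g\|$, the claimed bound exceeds $1$. ∎

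In particular, almost surely no iterate is a critical point in $\mathcal S$.

### 5.2 Local behavior near saddle points

Fix the Hessian $H$ of a point of $\mathcal S$, so that $\|H\|\le N$ and $\lambda\ge1/(4N)$. Dropping $\nu$ from the regularization, define

$$\bar M=A+c_1\Lambda I,\qquad\bar B=P^\top\bar M^{-1}P,\qquad q(w)=-w^\top Hw .$$

By Lemma 2.2, $\bar M\succ0$ almost surely. For $R\ge N$, call $P$ *$R$-regular* if $\|P\|_F\le R$ and $|\lambda_{\min}(A)|\ge1/R$. This fails with probability at most $N^CR^{-1/3}$, and it implies $R^{-2}I\preceq\bar M\preceq R^CI$.

A small gradient evolves approximately by $g\mapsto(I-H\bar B)g$. We study the transposed map. Let $w'=(I-\bar BH)w=w+P^\top z$, where $z=-\bar M^{-1}PHw$. Since $\bar M\succeq A$,

$$q(w')-q(w)=2z^\top\bar Mz-z^\top Az\ge z^\top\bar Mz\ge\|PHw\|^2/\|\bar M\|. \tag{5.1}$$

If $P$ is $R$-regular, it follows that

$$\|w'-w\|^2\le R^4\big(q(w')-q(w)\big). \tag{5.2}$$

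The next lemma produces rapid growth without any gap in the spectrum of $H$.

**Lemma 5.4.** *Let $m\ge N^C$ and $R=m^6$, and let $P_1,\dots,P_m$ be independent copies of $P$. With probability at least $1-m^{-1/2}$, they are all $R$-regular and determine vectors $w_1,\dots,w_{m+1}$ with*
$$w_k=(I-\bar B_kH)w_{k+1},\qquad q(w_1)=1,\qquad\max_k\|w_k\|\le R^3,\qquad\|w_{m+1}\|\le\exp(-\sqrt m).$$

*Proof.* Let $\mathcal U$ be the negative eigenspace of $H$, let $\pi$ be the orthogonal projection onto $\mathcal U$, and let $v$ be a unit eigenvector for $-\lambda$. Put $\Gamma_{m+1}=I$ and $\Gamma_k=(I-\bar B_kH)\Gamma_{k+1}$. On $\mathcal U$, consider the quadratic forms

$$\Phi_k(w)=R^{-5}\|w\|^2+q(\Gamma_kw).$$

By (5.1), $\Phi_k\succeq\Phi_{k+1}\succeq R^{-5}I$. All the matrices are regular except with probability $N^C/m$. In that case, (5.2) and the Cauchy–Schwarz inequality give

$$\|\Gamma_kw-w\|^2\le R^5q(\Gamma_kw)\qquad(w\in\mathcal U). \tag{5.3}$$

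For nonzero $w\in\mathcal U$ we have $q(\Gamma_{k+1}w)>0$, whereas $q\le0$ on $\mathcal U^\perp$. Hence $\pi\Gamma_{k+1}$ is a bijection of $\mathcal U$. Choose $w\in\mathcal U$ with $\pi\Gamma_{k+1}w=v$. It depends only on $P_{k+1},\dots,P_m$, and

$$q(\Gamma_{k+1}w)\le\lambda\le N,\qquad\|H\Gamma_{k+1}w\|\ge\lambda\ge1/(4N).$$

If all the matrices are regular, (5.3) gives $\|w-v\|^2\le R^5N$, and so $\Phi_{k+1}(w)\le4N$.

By (5.1) and Lemma 2.1, $\Phi_k(w)-\Phi_{k+1}(w)\ge N^{-C}$ with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, this happens for at least $m/4$ indices, except with probability $\exp(-m/8)$. For each such index,

$$\frac{\det\Phi_k}{\det\Phi_{k+1}}\ge\frac{\Phi_k(w)}{\Phi_{k+1}(w)}\ge1+N^{-C}.$$

The largest eigenvalue of $\Phi_1$ is therefore at least $R^{-5}(1+N^{-C})^{m/(4n)}$. This exceeds $1+\exp(2\sqrt m)$ once $m$ is at least a suitable power of $N$. Let $w_{m+1}$ be a corresponding eigenvector, scaled so that $q(\Gamma_1w_{m+1})=1$, and put $w_k=\Gamma_kw_{m+1}$. Then $\|w_{m+1}\|\le\exp(-\sqrt m)$, and (5.1) and (5.3) give $\|w_k\|\le1+R^{5/2}\le R^3$. ∎

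We next show that one step gives the gradient a component along any prescribed direction of negative curvature, with high probability.

**Lemma 5.5.** *Let $g,w$ be unit vectors with $q(w)\ge1/K$, where $K\ge N$. Then $X=w^\top(I-H\bar B)g$ satisfies $\mathbb P[|X|\le\delta]\le K^C\delta^c$ for all $\delta>0$.*

*Proof.* It suffices to prove the bound $N^CR^{-1/3}+R^C\sqrt\delta$ for every $R\ge K$, and then take $R=\delta^{-c}$. We may assume $\delta\le R^{-C}$, and restrict to $R$-regular matrices with $\|Pg\|\ge1/R$.

Write $g=aHw+g'$ with $g'\perp Hw$. Since

$$w^\top(I-H\bar B)Hw=-q(w)-(Hw)^\top\bar BHw,$$

we have $|X|\ge|a|/K-R^C\|g'\|$. If $\|g'\|\le R^{-C_2}$ for a large absolute $C_2$, then $|a|\ge1/(2N)$ and $|X|>\delta$. So assume $\|g'\|>R^{-C_2}$.

Let $\eta=c_1\Lambda$, $u=-\bar M^{-1}Pg$ and $\hat g=g+HP^\top u$. Let $z$ and $w'$ be as in (5.1). Then $P\hat g=-\eta u$ and $PHw'=-\eta z$. Treating $\eta$ as a free variable, we compute

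$$\partial_PX[Z]=u^\top ZHw'+z^\top Z\hat g,\qquad\partial_\eta X=z^\top u. \tag{5.4}$$

These derivatives are bounded by $R^C$ and are $R^C$-Lipschitz within distance $R^{-C}$ of a regular point. We split the event $|X|\le\delta$ into three parts. In the first two, $P_*$ denotes a point of the part under consideration.

*(a) $A\succ0$.* Here $\eta=0$ near $P_*$, and $w'^\top\hat g=X$. For $Z=uw'^\top$, (5.4) gives

$$\partial_PX[Z]=-\|u\|^2q(w')+(z^\top u)X\le-R^{-C}$$

at $P_*$, because $q(w')\ge q(w)$. A bound of the same form holds in a ball of radius $R^{-C}$. By Lemma 2.3, this part has probability at most $R^C\sqrt\delta$.

*(b) $\Lambda>0$ and $s\ge2$.* At a cost of $n^2/R$ in probability, we may assume $\sigma_{\mathrm{span}(g,Hw)}(P)\ge1/R$. The singular values of $\bar M^{-1}P$ on this plane then lie in $[R^{-C},R^C]$. Since $\|g'\|>R^{-C_2}$ and $\|Hw\|\ge1/K$, we get

$$\|u\|\|z\|-|u^\top z|\ge R^{-C}.$$

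At $P_*$, choose a symmetric orthogonal matrix $S$ with $u^\top Sz=-\|u\|\|z\|$, and put $Z=SP_*$. By (5.4), $\partial_PX[Z]=2\eta\|u\|\|z\|$ at $P_*$.

Replacing $P$ by $(I+\tau S)P$ multiplies $\Lambda$ by a factor between $(1-|\tau|)^2$ and $(1+|\tau|)^2$. So, along lines parallel to $Z$ and within distance $\varrho$ of $P_*$, we have $|\dot\eta|\le2\eta+R^C\varrho$ almost everywhere. The slope of $X$ along these lines is therefore at least

$$2\eta\big(\|u\|\|z\|-|u^\top z|\big)-R^C\varrho,$$

with the first term evaluated at $P_*$. Since $\eta\ge1/R$, the slope is at least $R^{-C}$ for a suitable $\varrho=R^{-C}$. Lemma 2.3 again gives probability at most $R^C\sqrt\delta$.

*(c) $\Lambda>0$ and $s=1$.* Write $P=p^\top$. Then $\bar M=-(c_1-1)p^\top Hp$ and $\bar MX=-p^\top Wp$, where

$$W=(c_1-1)(w^\top g)H+\tfrac12\big(Hwg^\top+gw^\top H\big).$$

The component of $Ww$ orthogonal to $Hw$ is $-\frac12q(w)g'$. Hence $W$ has an eigenvalue of modulus at least $R^{-C}$. Condition on the other coordinates of $p$ in an eigenbasis of $W$. The event then confines a $\chi_1^2$ variable to an interval of length $R^C\delta$, which has probability at most $R^C\sqrt\delta$. ∎

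We now return to the actual iterates. In the next two propositions, time is counted from an arbitrary iterate in $\mathcal S$, and $N$, $\Omega$ and $\mathcal S$ keep their meaning.

**Proposition 5.6.** *Start RS-RNM at a point of $\mathcal S$ with gradient norm $0<G\le N^{-C}$. With probability at least $1-G^c$, the gradient norm reaches $2G$ within $G^{-1/8}$ iterations, without first falling below $G^2$.*

*Proof.* Let $m=\lfloor G^{-\iota}\rfloor$ and $R=m^6$, where $\iota\in(0,1/16]$ is an absolute constant. The exponents of $R$ below do not depend on $\iota$. We fix $\iota$ so small that each such power $R^C$ is at most $G^{-1/8}$. We then take $G\le N^{-C}$ so small that $m$ exceeds the required powers of $N$.

Let $H$ be the Hessian at the starting point, and apply Lemma 5.4 to the matrices $P_1,\dots,P_m$ drawn by the algorithm. The vector $w_1$ is independent of $P_0$. It satisfies $q(w_1)=1$ and $N^{-1/2}\le\|w_1\|\le R^3$. By Lemma 5.5, except with conditional probability $1/R$,

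$$|w_1^\top(I-H\bar B_0)g_0|\ge R^{-C_3}G \tag{5.5}$$

for an absolute $C_3$. We also require $P_0$ to be $R$-regular. All these events hold with probability at least $1-3m^{-1/2}\ge1-G^c$.

Let $\tau$ be the first index with $\|g_\tau\|\ge2G$. Consider $k\le m$ with $k<\tau$. Lemma 3.2(i) gives $\|x_k-x_0\|\le R^CG^{1/2}$. Hence $\|H_k-H\|$ and $\|M_k-\bar M_k\|$ are at most $R^CG^{1/2}$. By regularity,

$$\|B_k-\bar B_k\|\le R^CG^{1/2},\qquad\|u_k\|\le R^C\|g_k\|.$$

Since $\eta_k\ge c_2\|g_k\|^{1/2}$, Lemma 3.2(ii) gives $t_k=1$. Taylor's theorem now yields

$$\|g_{k+1}-(I-H\bar B_k)g_k\|\le R^CG^{3/2},$$

which is also trivially true if $g_k=0$.

For $k\ge1$ we have $w_{k+1}^\top(I-H\bar B_k)=w_k^\top$, so the pairing $w_k^\top g_k$ is almost conserved. By (5.5),

$$|w_k^\top g_k|\ge R^{-C_3}G-R^CG^{3/2}\ge\tfrac12R^{-C_3}G\qquad(1\le k\le\min\{\tau,m+1\}).$$

Since $\|w_k\|\le R^3$, we have $\|g_k\|\ge G^2$ in this range. If $\tau>m+1$, taking $k=m+1$ gives $2\exp(-\sqrt m)\ge\frac12m^{-6C_3}$, which is false for large $m$. Thus $\tau\le m+1\le G^{-1/8}$. ∎

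For $\bar G>0$, let $\tau(\bar G)$ be the first $k$ with $x_k\notin\mathcal S$ or $\|g_k\|>\bar G$.

**Proposition 5.7.** *There is an absolute $a>0$ with the following property. Start RS-RNM at a point of $\mathcal S$ with gradient norm $G$, where $0<G\le\bar G\le N^{-C}$. Then $\tau(\bar G)<\infty$ almost surely, and:*

*(i) $\mathbb P[\min_{k<\tau(\bar G)}\|g_k\|\le\varepsilon]\le(\sqrt\varepsilon/G)^a$ for all $\varepsilon>0$;*

*(ii) $\mathbb E\sum_{k<\tau(\bar G)}\|x_{k+1}-x_k\|\le12\,\bar G^{1/4}$.*

*Proof.* An *attempt* from gradient norm $G$ runs until the iterate leaves $\mathcal S$, the gradient norm leaves $[G^2,2G)$, or $\lceil G^{-1/8}\rceil$ steps have been made. Let $G'$ be the final gradient norm, with $G'=\infty$ if the final point is outside $\mathcal S$.

Proposition 5.6 gives $\mathbb P[G'<2G]\le G^c$. Every step of the attempt starts from gradient norm at least $G^2$. So Lemma 5.3 and a union bound give $\mathbb P[G'\le\delta]\le G^{-C}\delta^{2b}$ for all $\delta>0$, with $b>0$ absolute. Hence $\mathbb E[G'^{-b}]\le G^{-C}$. For $a\le b/2$, the Cauchy–Schwarz and Jensen inequalities give

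$$\mathbb E[G'^{-a}]\le(2G)^{-a}+G^{c/2-Ca/b}\le2^{-a/2}G^{-a}. \tag{5.6}$$

The last step holds for a small absolute $a$ and all $G\le N^{-C}$.

Run successive attempts, with values $G_0=G,G_1,\dots$, until the first $J$ with $G_J>\bar G$. They cover all the steps before $\tau(\bar G)$. By (5.6), $\mathbb P[J>j]\le2^{-aj/2}G^{-a}$, so $J$ is finite. Also, $G_{\min\{j,J\}}^{-a}$ is a nonnegative supermartingale. Its maximal inequality gives

$$\mathbb P\big[\min_{j\le J}G_j\le\sqrt\varepsilon\,\big]\le(\sqrt\varepsilon/G)^a.$$

Gradient norms are at least $G_j^2$ before the end of attempt $j$, which proves (i).

By Lemma 3.2(i), the expected path length of attempt $j$ is at most

$$\lceil G_j^{-1/8}\rceil\,n(2G_j)^{1/2}/c_2\le G_j^{1/4}.$$

Let $\phi_j=\min\{G_j,2\bar G\}^{1/4}$. For $j<J$, the conditional expectation of $\phi_{j+1}$ is at least $(1-G_j^c)2^{1/4}\phi_j\ge1.1\,\phi_j$. Summing gives $0.1\,\mathbb E\sum_{j<J}G_j^{1/4}\le(2\bar G)^{1/4}$, which proves (ii). ∎

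### 5.3 Global convergence

**Theorem 5.8.** *Under Assumptions 3.1 and 5.1, for every $1\le s\le n$ and every $\varepsilon>0$,*
$$\mathbb P\big[\exists k\ge0:\ \|g_k\|\le\varepsilon\ \text{ and }\ \lambda_{\min}(H_k)\le-\zeta\big]\le N^C\varepsilon^c .$$

*Proof.* Fix $\varepsilon_0=N^{-C}<\|g_0\|$ so small that Proposition 5.7 applies with $\bar G=\varepsilon_0$ and $12\varepsilon_0^{1/4}\le\zeta/(8L_H)$. Put $\delta=\varepsilon^{1/4}$ and $\delta_1=\delta^\iota$, where the absolute constant $\iota\in(0,1]$ is chosen below. We may assume $\delta_1\le\varepsilon_0$, since otherwise the claim is trivial.

An *excursion* begins at the first iterate, after the previous excursion, with $\|g_k\|\le\varepsilon_0$ and $\lambda(x_k)\ge\zeta/2$. It ends at the first later iterate with $\|g_k\|>\varepsilon_0$ or $x_k\notin\mathcal S$. Call an iterate *bad* if $\|g_k\|\le\varepsilon$ and $\lambda(x_k)\ge\zeta$. Every bad iterate lies in an excursion.

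The function $\lambda$ is $L_H$-Lipschitz, so an excursion must travel at least $\zeta/(4L_H)$ to leave $\mathcal S$. By Proposition 5.7(ii) and Markov's inequality, each excursion ends with $\|g_k\|>\varepsilon_0$ with conditional probability at least $1/2$. By Lemma 5.2, the expected number of excursions is therefore at most

$$2\,\mathbb E\,\#\{k:\|g_k\|>\varepsilon_0\}\le N^C. \tag{5.7}$$

We distinguish three kinds of starting point $x_j$.

*(a) $\|g_j\|>\delta$.* By Proposition 5.7(i), the excursion contains a bad iterate with conditional probability at most $\delta^a$.

*(b) $\|g_j\|\le\delta$ and $\lambda(x_j)\le3\zeta/4$.* Apply Proposition 5.7(ii) with $\bar G=\delta$. The probability that $\lambda$ reaches $\zeta$ before time $\tau(\delta)$ is at most $N^C\delta^{1/4}$. At time $\tau(\delta)$, either the excursion ends or Proposition 5.7(i) applies as in (a). So a bad iterate occurs with conditional probability at most $N^C\delta^{1/4}+\delta^a$.

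By (5.7), excursions of kinds (a) and (b) contribute at most $N^C\varepsilon^c$ in total.

*(c) $\|g_j\|\le\delta$ and $\lambda(x_j)>3\zeta/4$.* We bound the probability that such an excursion ever starts. We have $j\ge1$, and the preceding iterate $x_k$, with $k=j-1$, does not satisfy the starting condition. We condition on $x_k$.

If $\|g_k\|>\delta_1$, Lemma 5.3 bounds the probability of such a step by

$$N^C\delta_1^{-C}\delta^c\le N^C\delta_1^3\le N^C\delta_1\|g_k\|^2,$$

provided $\iota$ is small enough.

If $\|g_k\|\le\delta_1$, then $\lambda(x_k)<\zeta/2$, so the step must have length at least $\zeta/(4L_H)$. By Lemma 3.2(i) and Markov's inequality for the sixth moment, this has probability at most $N^C\|g_k\|^3\le N^C\delta_1\|g_k\|^2$.

Summing over $k$ with Lemma 5.2, an excursion of kind (c) occurs with probability at most $N^C\delta_1$. ∎

The theorem applies at any stopping time, and in particular at $T_\varepsilon$.

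**Corollary 5.9.** *Under Assumptions 3.1 and 5.1, let $p\in(0,1)$ and $0<\varepsilon\le(p/N)^C$. With probability at least $1-p$, the first iterate with $\|g_k\|\le\varepsilon$ satisfies $\lambda_{\min}(H_k)>-\zeta$. It is reached in at most $N^C\varepsilon^{-2}$ expected iterations, and in at most $N^C\varepsilon^{-3/2}$ expected iterations if Assumption 4.1 also holds.*

*Proof.* Combine Theorem 5.8, Lemma 5.2 and Theorem 4.5. ∎

The last corollary gives conditions under which the convergence to a strict local minimizer assumed in [10] does take place.

**Corollary 5.10.** *Under Assumptions 3.1 and 5.1, almost surely*
$$g_k\to0\qquad\text{and}\qquad\liminf_{k\to\infty}\lambda_{\min}(H_k)\ge0 .$$
*Suppose also that $\Omega$ is bounded and that the Hessian at each critical point in $\Omega$ is either positive definite or has a negative eigenvalue. Then $x_k$ converges almost surely to a strict local minimizer.*

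*Proof.* Lemma 5.2 gives $g_k\to0$. For each $\zeta$, letting $\varepsilon\to0$ in Theorem 5.8 shows that $\inf\{\|g_k\|:\lambda(x_k)\ge\zeta\}>0$ almost surely. So only finitely many $k$ have $\lambda(x_k)\ge\zeta$. Apply this with $\zeta=1,\frac12,\frac13,\dots$.

Under the additional hypotheses, every accumulation point is a non-degenerate minimizer, and hence an isolated critical point. Lemmas 3.2(i) and 5.2 give $\mathbb E\sum_k\|x_{k+1}-x_k\|^4<\infty$, so the steps tend to zero. The set of accumulation points is therefore connected, and consists of one point. ∎

By Proposition 4.6, the conclusion on $\lambda_{\min}(H_k)$ is false for RNM.

## 6 Conclusions

A Gaussian sketch changes the worst-case behavior of the regularized Newton method in two ways. It lowers the complexity from $\varepsilon^{-2}$ to $\varepsilon^{-3/2}$ exactly when the subspace dimension reaches the effective dimension. For any subspace dimension, it also keeps the entire trajectory away from strict saddle points, so that the gradient test becomes a second-order certificate.

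The bounds are polynomial but far from tight. In particular, Corollary 5.9 gives a curvature tolerance of order $\varepsilon^c$ for a small $c$, whereas cubic regularization gives $\sqrt\varepsilon$. We do not know whether RS-RNM reaches the latter tolerance in $O(\varepsilon^{-3/2})$ iterations under Assumption 4.1. The sharp dependence on $n$ and the extension to sparse sketches also remain open.
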